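\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bz}{\mathbf{z}}

\begin{document}

\title{A Short Proof of the Egonet Bounds on the Largest Eigenvalue of a
Network Using Krylov Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The epidemic threshold of many spreading models is governed by the largest
adjacency eigenvalue of the contact network. Preciado, Draief, and Jadbabaie
showed that the egonets of radius $r$ determine the spectral moments up to
order $2r+1$, and that two programs built from these moments bound the
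eigenvalue from below and from above. Their proof combines weighted walk
counting, two spectral measures, and the classical moment problem. We obtain
all three statements from one identity for Krylov matrices, which follows
directly from the symmetry of the adjacency matrix. The proof takes a few
lines and involves only one eigenvector. It also isolates the one step at
which the signs of the weights matter. The upper bound uses the inequality
$\lambda_1\geq|\lambda_n|$, which the original proof takes for granted, and we
show that a single negative edge can make the bound fail. Deleting one
constraint gives an upper bound for arbitrary real weights.
\end{abstract}

\section{Introduction}

Whether an infection disappears quickly from a network depends, in many
standard models, on the largest eigenvalue $\lambda_1$ of the adjacency matrix
\cite{GMT05}. This eigenvalue is a global quantity, whereas network data often
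come as \emph{egonets}, the subgraphs visible within a few hops of individual
nodes. It is therefore natural to ask how much the egonets reveal about
$\lambda_1$.

Preciado, Draief, and Jadbabaie \cite{PDJ12} gave an answer in three parts
(their Theorems 3.4, 3.8, and 3.10). The egonets of radius $r$ determine the
spectral moments $m_0,\dots,m_{2r+1}$. A semidefinite program in these moments
gives a lower bound $\beta_r^*$ on $\lambda_1$. A second program, which also
uses the number of nodes, gives an upper bound $\delta_r^*$. The first part is
proved by counting closed walks, and the other two by applying the theory of
moments to measures carried by the spectrum. The later treatments known to us
\cite{WP13,BHHP19} follow the same route.

In this paper, we replace the combinatorial argument and the measure-theoretic
one by a single construction. To a vector $\bv$ we attach the Krylov matrix
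with columns $\bv,A\bv,\dots,A^r\bv$. When $\bv$ is the indicator of a node,
this matrix can be computed inside the egonet of that node, which gives the
first part. Summing the associated Gram matrices over the nodes gives the
second. Doing the same after removing from each indicator its component along
a leading eigenvector gives the third.

Section~\ref{sec:prelim} fixes notation and reviews the existing proofs.
Section~\ref{sec:main} contains the new proof, with the moments treated in
Subsection~\ref{sec:moments} and both bounds in Subsection~\ref{sec:bounds}.
Section~\ref{sec:examples} gives two exact examples, the second of which shows
that the hypothesis of the upper bound cannot be omitted.

\section{Notation \& Preliminaries}\label{sec:prelim}

Throughout, $\mathcal{H}$ is an undirected graph on the nodes $1,\dots,n$,
$n\geq2$, with nonzero real edge weights. It need not be connected. Its
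weighted adjacency matrix $A$ is symmetric, with eigenvalues
$\lambda_1\geq\dots\geq\lambda_n$. The \emph{spectral moments} are the averages
of the powers of the eigenvalues, that is,
\begin{equation*}
m_k\triangleq\frac1n\tr A^k=\frac1n\sum_{i=1}^n[A^k]_{ii}.
\end{equation*}

Fix an integer $r\geq0$, and let $\mathcal{N}_{i,r}$ be the set of nodes at
most $r$ hops from node $i$. The \emph{egonet} of radius $r$ around $i$ is the
weighted subgraph induced on this set. Its adjacency matrix $A_{i,r}$ is the
principal submatrix of $A$ on $\mathcal{N}_{i,r}$, with $i$ listed first. We
write $\be_i$ for the $i$-th coordinate vector of $\mathbb{R}^n$. The indices
$a,b$ always range over $\{0,\dots,r\}$, and $s$ over $\{0,1\}$.

We write $B\succeq0$ when $B$ is positive semidefinite. In that case, every
sum of matrices of the form $X^{\top}BX$ is positive semidefinite as well.
Since $\lambda_1$ is the largest eigenvalue,
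\begin{equation}\label{eq:minus}
\lambda_1I-A\succeq0.
\end{equation}
The companion inequality
\begin{equation}\label{eq:plus}
\lambda_1I+A\succeq0
\end{equation}
is equivalent to $\lambda_1\geq|\lambda_n|$. It holds whenever the weights are
positive, because then
$-\bv^{\top}A\bv\leq|\bv|^{\top}A|\bv|\leq\lambda_1\bv^{\top}\bv$, where
$|\bv|$ is the entrywise absolute value.

\subsection{Proofs Based on Spectral Measures}

The argument in \cite{PDJ12} has four stages. It expands $[A^k]_{ii}$ as a sum
over weighted closed walks and confines these walks to an egonet. It identifies
the $m_k$ with the moments of the uniform measure on
$\lambda_1,\dots,\lambda_n$. It applies feasibility criteria for the truncated
moment problem to that measure, which gives the lower bound. Finally, it
applies the criteria again to the uniform measure on
$\lambda_2,\dots,\lambda_n$, which gives the upper bound.

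The lower bound is an instance of Lasserre's bound on the support of a measure
\cite{Las11}, which Preciado and Jadbabaie \cite{PJ10} had already applied to
simple graphs. Wu and Preciado \cite{WP13} carried the method over to the
normalized Laplacian. Barreras, Hayhoe, Hassani, and Preciado \cite{BHHP19}
derived both families of matrix inequalities, for several kinds of walk counts
in simple graphs, from the theorems of Hamburger and Stieltjes.

These proofs can be shortened, because they use only the elementary direction
of the moment criteria. This direction is the classical observation that
$\int g\,p^2\,d\mu\geq0$ for every real polynomial $p$ when $g\geq0$ on the
support of $\mu$. Taking $g(t)=1$ and $g(t)=x-t$ proves the support bound for a
general measure on $(-\infty,x]$ \cite[Theorem 3.7]{PDJ12}. Even after this
shortening, the proof consists of two unrelated arguments: one on walks, for
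locality, and one on the full list of eigenvalues, for positivity.

\subsection{Krylov Matrices}

\begin{definition}
The \emph{Krylov matrix} of $A$ at $\bv\in\mathbb{R}^n$ is
\begin{equation*}
K(\bv)\triangleq[\,\bv\;\;A\bv\;\;\cdots\;\;A^r\bv\,].
\end{equation*}
\end{definition}

\medskip

Since $A$ is symmetric, $(A^a\bv)^{\top}=\bv^{\top}A^a$, and so
\begin{equation}\label{eq:key}
\big[K(\bv)^{\top}A^sK(\bv)\big]_{ab}=\bv^{\top}A^{a+b+s}\bv.
\end{equation}

This identity is classical; it is the starting point of Golub's paper
\cite{Gol74}. The fact that a subspace containing the columns of $K(\bv)$
reproduces the moments up to order $2r+1$ is familiar from the Lanczos method
\cite{GM10}, and removing the component along an eigenvector is the standard
device of deflation \cite{Par98}. Our contribution is to observe that
(\ref{eq:key}), summed over the nodes, proves the whole result of
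\cite{PDJ12}. None of the cited results is used in the proof.

\section{Spectral Analysis from Local Krylov Matrices}\label{sec:main}

\subsection{Recovering the Moments from Egonets}\label{sec:moments}

We begin with the locality statement \cite[Theorem 3.4]{PDJ12}.

\medskip

\begin{theorem}\label{thm:moments}
For every weighted, undirected graph and every $0\leq k\leq2r+1$,
\begin{equation*}
m_k=\frac1n\sum_{i=1}^n[A_{i,r}^k]_{11}.
\end{equation*}
\end{theorem}

\medskip

\begin{IEEEproof}
Multiplication by $A$ extends the support of a vector by at most one hop. Thus
the columns of $K(\be_i)$ all vanish outside $\mathcal{N}_{i,r}$, and on that
set each is $A_{i,r}$ times the preceding one. In other words, the rows of
$K(\be_i)$ indexed by $\mathcal{N}_{i,r}$ form the Krylov matrix $L_i$ of
$A_{i,r}$ at its first coordinate vector, and the other rows are zero. Hence
\begin{equation}\label{eq:local}
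K(\be_i)^{\top}A^sK(\be_i)=L_i^{\top}A_{i,r}^sL_i,\qquad s=0,1.
\end{equation}
By (\ref{eq:key}), applied to each side, this says that
$[A^k]_{ii}=[A_{i,r}^k]_{11}$ for $k=0,\dots,2r+1$. Now average over $i$.
\end{IEEEproof}

\subsection{Lower and Upper Bounds on the Largest Eigenvalue}
\label{sec:bounds}

The two programs of \cite{PDJ12} are as follows.

\medskip

\begin{definition}
For $s=0,1$ and $y\in\mathbb{R}$, define the Hankel matrices
\begin{align*}
[H_{2r+s}]_{ab}&\triangleq m_{a+b+s},\\
[T_{2r+s}(y)]_{ab}&\triangleq\frac{n\,m_{a+b+s}-y^{a+b+s}}{n-1},
\end{align*}
and set\footnote{Both feasible sets are closed. The diagonal entries force
$x\geq m_1$ and, for $r\geq1$, $y^2\leq nm_2$. So for $r\geq1$ each optimum is
attained whenever its program is feasible.}
\begin{align}
\beta_r^*\triangleq\inf\{x:\ &H_{2r}\succeq0,\
xH_{2r}-H_{2r+1}\succeq0\},\label{eq:beta}\\
\delta_r^*\triangleq\sup\{y:\ &T_{2r}(y)\succeq0,\notag\\
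&yT_{2r}(y)-T_{2r+1}(y)\succeq0,\notag\\
&yT_{2r}(y)+T_{2r+1}(y)\succeq0\}.\label{eq:delta}
\end{align}
\end{definition}

\medskip

By Theorem~\ref{thm:moments}, both numbers are determined by the $n$ egonets
of radius $r$. We now prove \cite[Theorems 3.8 and 3.10]{PDJ12} together.

\medskip

\begin{theorem}\label{thm:bounds}
Every weighted, undirected graph satisfies $\beta_r^*\leq\lambda_1$. If
$\lambda_1\geq|\lambda_n|$, and in particular if the weights are positive, then
also $\lambda_1\leq\delta_r^*$.
\end{theorem}

\medskip

\begin{IEEEproof}
Let $\bu$ be a unit eigenvector for $\lambda_1$, and put
$\bz_i=\be_i-u_i\bu$. Expanding and using $A^k\bu=\lambda_1^k\bu$, we get
$\bz_i^{\top}A^k\bz_i=[A^k]_{ii}-u_i^2\lambda_1^k$. Since $\sum_iu_i^2=1$,
summing (\ref{eq:key}) over the $\be_i$ and over the $\bz_i$ gives
\begin{align}
nH_{2r+s}&=\sum_{i=1}^nK(\be_i)^{\top}A^sK(\be_i),\label{eq:H}\\
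(n-1)T_{2r+s}(\lambda_1)&=\sum_{i=1}^nK(\bz_i)^{\top}A^sK(\bz_i).\label{eq:T}
\end{align}
So, at $x=y=\lambda_1$, each constraint matrix is a positive multiple of a sum
of terms $K^{\top}BK$. Here $B=I$ for the first constraint of either program,
$B=\lambda_1I-A$ for the second, and $B=\lambda_1I+A$ for the third constraint
of (\ref{eq:delta}). By (\ref{eq:minus}), $\lambda_1$ is feasible in
(\ref{eq:beta}). If (\ref{eq:plus}) holds, it is feasible in (\ref{eq:delta})
too.
\end{IEEEproof}

\medskip

This completes the proof of the main result of \cite{PDJ12}. The same formulas
give some further information.

\medskip

\begin{remark}[Negative weights]\label{rem:signs}
The upper bound is stated in \cite{PDJ12} for weighted graphs, which are there
allowed to have negative weights. Its proof, however, invokes
$|\lambda_i|\leq\lambda_1$, which is exactly the hypothesis in
Theorem~\ref{thm:bounds}. Example~\ref{ex:signed} shows that the statement is
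false without it. Our proof uses the hypothesis only for the third constraint
of (\ref{eq:delta}). Deleting that constraint therefore gives an upper bound on
$\lambda_1$ for all real weights, and this bound is finite for $r\geq1$.
\end{remark}

\medskip

\begin{remark}[A sharper lower bound]\label{rem:sharper}
Let $\ell_r=\max_i\lambda_1(A_{i,r})$ be the largest eigenvalue found in any
single egonet. Substituting (\ref{eq:local}) into (\ref{eq:H}) gives
\begin{equation*}
n(\ell_rH_{2r}-H_{2r+1})=\sum_{i=1}^nL_i^{\top}(\ell_rI-A_{i,r})L_i\succeq0.
\end{equation*}
Also, (\ref{eq:minus}) passes to principal submatrices. Hence
$\beta_r^*\leq\ell_r\leq\lambda_1$ for all real weights. When the egonets
themselves are available, and not only the moments, $\ell_r$ is thus at least
as good a bound as $\beta_r^*$.
\end{remark}

\medskip

The case $r=1$ yields the explicit bound of \cite{PJ10} and
\cite[Corollary 3.9]{PDJ12}.

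\medskip

\begin{corollary}\label{cor:three}
A simple graph with $n$ nodes, $e\geq1$ edges, and $\Delta$ triangles satisfies
\begin{equation*}
\lambda_1\geq\frac{3\Delta+\sqrt{9\Delta^2+8e^3/n}}{2e}.
\end{equation*}
\end{corollary}

\medskip

\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

\section{Numerical Examples}\label{sec:examples}

Both examples use $r=1$ and can be checked by hand. In the first, the two
bounds coincide. In the second, the upper bound fails because (\ref{eq:plus})
does.

\medskip

\begin{example}[Complete network]
The unweighted complete graph has $\lambda_1=n-1$, $m_1=0$, $m_2=n-1$, and
$m_3=(n-1)(n-2)$. Therefore
\begin{align*}
\det(xH_2-H_3)&=(n-1)(x+1)(x-n+1),\\
\det\big((n-1)T_2(y)\big)&=n\big((n-1)^2-y^2\big).
\end{align*}
A feasible $x$ is nonnegative, so the first line gives $x\geq n-1$. The second
gives $y\leq n-1$ for every feasible $y$. With Theorem~\ref{thm:bounds}, we
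obtain $\beta_1^*=\lambda_1=\delta_1^*$.
\end{example}

\medskip

\begin{example}[A network with one negative edge]\label{ex:signed}
Join two hubs by an edge of weight $-1$, and join each of $15$ further nodes to
both hubs by edges of weight $1$. The vector equal to $5$ on the hubs and $2$
elsewhere is an eigenvector with eigenvalue $5$, so $\lambda_1\geq5$. (The full
spectrum is $5$, $1$, $-6$, and $0$ with multiplicity $14$.)

There are $17$ nodes, $31$ edges, and $15$ triangles, each of weight $-1$.
Hence $\tr A=0$, $\tr A^2=62$, and $\tr A^3=-90$, so that
\begin{align*}
16\,T_2(y)&=\begin{bmatrix}16&-y\\-y&62-y^2\end{bmatrix},\\
16\,T_3(y)&=\begin{bmatrix}-y&62-y^2\\62-y^2&-90-y^3\end{bmatrix}.
\end{align*}
At $y=4$, the three constraint matrices in (\ref{eq:delta}), multiplied by
$16$, are
\begin{equation*}
\begin{bmatrix}16&-4\\-4&46\end{bmatrix},\quad
\begin{bmatrix}68&-62\\-62&338\end{bmatrix},\quad
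\begin{bmatrix}60&30\\30&30\end{bmatrix}.
\end{equation*}
All three are positive definite, so $y=4$ is feasible. However, the last
diagonal entry of $16\,(yT_2(y)+T_3(y))$ is $62y-2y^3-90$. This equals $-30$ at
$y=5$ and decreases from there on, so no $y\geq5$ is feasible. As the feasible
set is closed,
\begin{equation*}
4\leq\delta_1^*<5\leq\lambda_1.
\end{equation*}
\end{example}

\section{Conclusions}

The egonet bounds of Preciado, Draief, and Jadbabaie follow from the Krylov
identity (\ref{eq:key}). At the coordinate vectors, it shows that the moments
are local and proves the lower bound. At their components orthogonal to a
leading eigenvector, it proves the upper bound. No walk expansion, spectral
measure, or moment criterion is needed. The argument also shows that the lower
bound never exceeds the largest eigenvalue of the best single egonet, and that
only one constraint of the upper program is sensitive to negative weights.

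\appendix[Proof of Corollary \ref{cor:three}]

In a simple graph, $\tr A=0$, $\tr A^2=2e$, and $\tr A^3=6\Delta$. By
(\ref{eq:minus}) and (\ref{eq:H}) with $r=1$,
\begin{equation*}
n(\lambda_1H_2-H_3)=
\begin{bmatrix}n\lambda_1&-2e\\-2e&2e\lambda_1-6\Delta\end{bmatrix}\succeq0.
\end{equation*}
The first diagonal entry gives $\lambda_1\geq0$, and the determinant gives
$e\lambda_1^2-3\Delta\lambda_1-2e^2/n\geq0$. This quadratic has one negative
and one positive root, so $\lambda_1$ is at least the positive root, which is
the stated bound.\hfill$\blacksquare$

\end{document}
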